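# Nonstationary limits and iteration lower bounds for the bundle–Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The global convergence theorem for the bundle–Newton method of Lukšan and Vlček is shown to be false as stated. It fails for convex semialgebraic functions of two variables with exact Hessians, which are left unmodified when positive definite. For locality exponents $\omega<2$, the method converges from an open set of starting points to a nonstationary point of the spectral norm of an affine matrix function. For every choice of parameters, it can converge with arbitrarily high order to a nonstationary point of a strongly convex $C^1$ function. Capping the matrices at the damping bound $C_G$ restores the theorem. However, for $\omega<2$ and each $b<1/2$, a fixed accuracy then costs $\Omega(C_G^b)$ iterations on a fixed strongly convex semialgebraic function. A Łojasiewicz inequality for the Newton decrement shows that the exponent $1/2$ is sharp for such functions when only Newton iterations are counted.

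*Keywords:* Nondifferentiable minimization; Bundle methods; Newton's method; Counterexamples; Lower bounds; Łojasiewicz inequality

## 1. Introduction

This paper examines the limits of the bundle–Newton method of Lukšan and Vlček (1998), cited below as LV, for minimizing a locally Lipschitz function $f:\mathbb R^N\to\mathbb R$. At each trial point $y_j$ the method receives $f(y_j)$, a subgradient $g_j$ and a symmetric matrix $G_j$. It forms the models

$$f_j^\#(x)=f(y_j)+g_j^T(x-y_j)+\tfrac12\varrho_j(x-y_j)^TG_j(x-y_j), \tag{1}$$

with damping factors $\varrho_j\in[0,1]$ such that $\varrho_1=1$ and $\varrho_j\|G_j\|\le C_G$ for $j>1$. The search direction at the iterate $x_k$ is an SQP step for the maximum of several models, computed with a positive definite matrix $W_k$.

LV state two theorems. By their Theorem 3.8, all accumulation points are stationary if the line searches are finite and $\{x_k\}$ and $\{W_k^{-1}\}$ are bounded. By their Theorem 4.4, for strongly convex $C^2$ functions and under further assumptions, the method eventually takes Newton steps and converges superlinearly. One of these assumptions is that the locality exponent $\omega$ equals 1.

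The proof of the first theorem also needs $\{W_k\}$ to be bounded, in LV Lemma 3.6. But the branch of the method that produces Newton steps uses the undamped matrix $G_k$. Artificially inflated matrices would be an unsurprising way to exploit this gap. We ask whether the true Hessians of a simple convex function can do so, and whether damping this branch removes the difficulty. Under the convention that positive definite matrices are not modified, we prove the following.

1. There is an affine map $B:\mathbb R^2\to\mathbb R^{2\times5}$ such that, for all parameters with $\omega<2$, the method applied to $\|B(x)\|$ converges to a nonstationary point from an open set of starting points (Theorem 3.3). The same holds for the strongly convex function
$$f_4(u,v)=\tfrac7{10}(u^2+v^2-1)+\tfrac12\sqrt{(u^2+v^2-1)^2+u^{12}}+\tfrac14u^4. \tag{2}$$
2. For all parameters and every $\nu<1$, there is a strongly convex semialgebraic function with locally $\nu$-Hölder gradient on which the method converges to a nonstationary point from every starting point outside a disc. The Q-order can be made arbitrarily high (Theorem 4.3).
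3. Let $\omega<2$ and $b<1/2$. If the Newton branch is capped at $C_G$, a fixed accuracy requires $\Omega(C_G^b)$ iterations on a fixed strongly convex semialgebraic function (Theorem 5.2). For (2) the bound is $\Omega(C_G^{1/3})$. The experiments of LV use $C_G=10^{50}$.
4. On any convex semialgebraic function with bounded level sets, in any dimension, the capped method makes $O(C_G^b)$ Newton iterations, for some $b<1/2$, before reaching a fixed accuracy (Theorem 5.4).

Statements 1 and 3 also hold for $\omega=2$, the other value tested by LV, after the objective is scaled.

False convergence of Newton's method has been studied by Byrd et al. (2004), Mascarenhas (2008) and, for strictly convex functions, Jarre and Toint (2016). Their functions are $C^2$, so convergence to a nonstationary point forces the stepsizes to zero. In our examples every stepsize is one and the Hessians along the run are uniformly positive definite. Mascarenhas (2007) gave nonconvex examples in which Newton iterates do not converge. Xie (2026) constructed nonstationary limits of BFGS on nonsmooth convex functions, where the degenerating matrices are produced by the updates.

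The need to control the matrices is itself well known. Mifflin (1982) assumed them bounded in a bundle method, and Powell (1984) and Diouane et al. (2024) studied growing model Hessians in trust region methods. Later second-order bundle methods are due to Fendl and Schichl (2015), Lewis and Wylie (2019) and Gebken and Ulbrich (2026). We make no claim about their theorems.

Section 2 gives conditions under which the bundle has no influence on the iterates. The two constructions occupy Sections 3 and 4, and Section 5 treats the capped method.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. In the plane, $x=(u,v)$ and $\bar x=(0,1)$.

## 2. The method along full steps

The relevant parameters are the bundle size $M\ge2$, the locality parameters $\gamma>0$ and $\omega\ge1$, the line search parameters $m_L\in(0,\frac12)$ and $t_0\in(0,1)$, the bound $C_G>0$, and integers $i_r,i_m\ge0$. As in the convergence theory of LV, the stopping tolerance is zero.

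We call a serious step *full* if its stepsize is one. While all steps are full we have $y_j=x_j$, and the method uses the quantities

$$g_j^k=g_j+\varrho_jG_j(x_k-x_j),\qquad \alpha_j^k=\max\Big[\,|f_j^\#(x_k)-f(x_k)|,\ \gamma\Big(\sum_{i=j}^{k-1}|x_{i+1}-x_i|\Big)^{\omega}\Big]. \tag{3}$$

Iteration $k$ then has the following form.

*Matrix.* Take $W_k=G_k$ if $k\ge3$ and $\lambda_{k-1}^{k-1}=1$, or if the bundle is reset. A reset occurs after every $i_r+1$ serious steps. Otherwise take the aggregate matrix, which is a convex combination of the $\varrho_jG_j$ and equals $G_1$ for $k\le2$.

*Direction.* For an index set with $k\in J_k\subset\{\max[1,k-M+1],\dots,k\}$, find the solution $d_k$ and the multipliers $\lambda_j^k$ of

$$(\mathscr P)\qquad \text{minimize}\quad \hat v+\tfrac12d^TW_kd\quad\text{subject to}\quad -\alpha_j^k+d^Tg_j^k\le\hat v,\quad j\in J_k .$$

Except at resets, $(\mathscr P)$ also contains an aggregate constraint. For $k=1$ it repeats constraint 1. If $k=2$ or $\lambda_{k-1}^{k-1}=1$, it is the constraint with $j=k-1$.

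*Tests.* If $k=1$ or $\lambda_k^k=1$, the stopping measure is $w_k=-\frac12g_k^Td_k$, and a full step is taken provided that

$$f(x_k+d_k)\le f(x_k)+m_Lg_k^Td_k. \tag{4}$$

LV modify the selected matrix to make it positive definite. We assume that this leaves a positive definite matrix unchanged; compare their Section 4. If the modification acts below a fixed eigenvalue threshold, it suffices to take the scale factor $\sigma$ of our examples large. This is allowed except in the case $\omega=2$ of Theorems 3.3 and 5.2. In all examples $f$ is $C^2$ near each iterate, $g_k=\nabla f(x_k)$ and $G_k=\nabla^2f(x_k)$.

**Lemma 2.1.** *Let $\{x_k\}$ be a sequence with $g_k\ne0$ and $G_k\succ0$. Put $W_2=G_1$ if $i_r\ge1$, and $W_k=G_k$ in all other cases. Suppose that for all $k$ the vector $d_k=x_{k+1}-x_k$ equals $-W_k^{-1}g_k$ and satisfies (4) and*

$$(g_j^k-g_k)^Td_k<\alpha_j^k\qquad\text{for }\max[1,k-M+1]\le j<k. \tag{5}$$

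*Then the method started at $x_1$ generates $\{x_k\}$ by full steps, with the matrices $W_k$, whichever sets $J_k$ are chosen.*

**Proof.** We use induction, including the claim that $\lambda_k^k=1$ for $k\ge2$. By the induction hypothesis the method selects $W_k$. The pair $(d_k,g_k^Td_k)$ solves $(\mathscr P)$ with constraint $k$ alone, since $\alpha_k^k=0$ and $g_k^k=g_k$. For $k\ge2$, (5) says that this pair satisfies every other constraint strictly, including the aggregate one. It therefore solves $(\mathscr P)$, and $\lambda_k^k=1$. Finally $w_k>0$, and (4) gives a full step. □

Condition (5) follows from

$$\big(g_j+\varrho G_j(x_k-x_j)-g_k\big)^Td_k<\gamma|d_j|^\omega\qquad\text{for all }\varrho\in[0,1], \tag{6}$$

with the same range of $j$. We call an infinite sequence a *clean orbit* if its Hessians are positive definite and its steps are nonzero Newton steps satisfying (4) and (6). This notion does not involve $C_G$, and every tail of a clean orbit is a clean orbit.

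## 3. Failure of global convergence

For even $n\ge2$ and $0<\tau\le1$, define

$$f_n(x)=\tfrac7{10}(|x|^2-1)+\tfrac12\sqrt{(|x|^2-1)^2+\tau^4u^{4n-4}}+\tfrac\tau n u^n. \tag{7}$$

This function is semialgebraic, and analytic except at $\pm\bar x$. It is the maximum of

$$\big(\tfrac7{10}+\tfrac a2\big)(|x|^2-1)+\tfrac b2\tau^2u^{2n-2}+\tfrac\tau nu^n\qquad\text{over } a^2+b^2\le1,\ b\ge0,$$

so it is strongly convex with modulus $2/5$. Being even, it is minimized at the origin, with value $-1/5$. Since $f_n(\bar x)=0$, the point $\bar x$ is not stationary.

For $n=2$, put

$$A_2=\begin{pmatrix}6/5&0\\0&1/5\end{pmatrix},\qquad A_1=A_2+\frac\tau2\begin{pmatrix}1&\tau\\ \tau&1\end{pmatrix},\qquad B(x)=\Big[\,\tbinom01,\ uA_1^{1/2},\ vA_2^{1/2}\Big].$$

Computing the larger eigenvalue of $BB^T=\operatorname{diag}(0,1)+u^2A_1+v^2A_2$ gives

$$\|B(x)\|=\sqrt{f_2(x)+6/5}. \tag{8}$$

Thus $\bar x$ is also nonstationary for the convex function $\|B\|$. To treat both cases we write $F=\varphi\circ f_n$, where $\varphi(t)=t$ or $\varphi(t)=\sqrt{t+6/5}$.

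The function $F$ has a thin layer of high curvature along the unit circle. A Newton step taken in this layer moves inward by about the width of the layer, and tangentially by about the square root of that width. The tangential motion leads outward at second order, as in the effect described by Maratos (1978). We show that the two displacements reach an attracting balance, so that the iterates never cross the layer.

For a point $x=|x|(\sin\theta,\cos\theta)$ with small $\theta>0$, set

$$\beta=\tau\sin^{n-2}\theta,\qquad h=\beta\sin\theta,\qquad z=2(|x|-1)/h^2.$$

We call $\theta$ the *angle* and $z$ the *height* of $x$. In the affine chart

$$\Phi_\theta(\xi,\eta)=h\xi\,(\cos\theta,-\sin\theta)+\big(1+\tfrac12h^2\eta\big)(\sin\theta,\cos\theta)$$

the point $x$ has coordinates $(0,z)$. With $c_\theta=\beta\sin^2\theta/n$, define

$$F_\theta=\frac{2\,[F\circ\Phi_\theta-\varphi(c_\theta)]}{\varphi'(0)h^2},\qquad \psi(z)=\tfrac75z+\sqrt{1+z^2},\qquad \Psi(\xi,\eta)=\psi(\eta+\xi^2)+2\xi. \tag{9}$$

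**Lemma 3.1.** *Fix $n$ and $\varphi$, and let $\theta,\beta\to0$. Then $F_\theta\to\Psi$ in $C^2$ on compact sets. Uniformly on compact sets, $\Phi_\theta(\xi,\eta)$ has angle $\theta+h(\xi+o(1))$ and height $\eta+\xi^2+o(1)$, and the value of $h$ at this point is $h(1+o(1))$.*

**Proof.** At $\Phi_\theta(\xi,\eta)$ we have $|x|^2-1=h^2\zeta$ and $u=(1+\beta\ell)\sin\theta$, where

$$\zeta=\eta+\xi^2+\tfrac14h^2\eta^2,\qquad \ell=\xi\cos\theta+\tfrac12h\eta\sin\theta.$$

Substitution in (7) gives

$$\frac2{h^2}\,[f_n\circ\Phi_\theta-c_\theta]=\tfrac75\zeta+\sqrt{\zeta^2+(1+\beta\ell)^{4n-4}}+2\,\frac{(1+\beta\ell)^n-1}{n\beta}.$$

The right side is analytic in $(\xi,\eta,\theta,\beta)$ near $\theta=\beta=0$, where it equals $\Psi$. The chain rule now gives the assertion about $F_\theta$.

The angle of the point is $\theta+\arctan\big(h\xi/(1+\frac12h^2\eta)\big)$. Its sine is $(1+O(\beta))\sin\theta$, so $h$ changes by a factor $1+o(1)$. The formula for the height follows from $|x|^2-1=h^2\zeta$. □

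Let $I=[-\frac54,-\frac23]$. We call a step $d$ from $X\in\mathbb R^2$ *good* if its first component lies in $(-3,-\frac14)$, the value of $\eta+\xi^2$ at $X+d$ lies in the interior of $I$, and

$$\Psi(X+d)-\Psi(X)<\tfrac12\nabla\Psi(X)^Td. \tag{10}$$

**Lemma 3.2.** (i) *For $z\in I\cup\{0\}$, the Hessian of $\Psi$ at $(0,z)$ is positive definite and the Newton step is good.*

(ii) *If $X$ is the point reached by the Newton step from $(0,0)$, then the step $-\nabla^2\Psi(0,0)^{-1}\nabla\Psi(X)$ from $X$ is good.*

**Proof.** (i) We have $\frac25<\psi'<\frac{12}5$ and $\psi''=(1+z^2)^{-3/2}$. At $(0,z)$ the gradient of $\Psi$ is $(2,\psi')$ and the Hessian is $\operatorname{diag}(2\psi',\psi'')$. The Newton step is $d=-(1/\psi',\psi'/\psi'')$, and its first component is in the required range.

Put $q=\psi'\sqrt{1+z^2}=\frac75\sqrt{1+z^2}+z$. This positive function is strictly convex, equals 1 at $-\frac43$ and $-\frac34$, and satisfies $q^2=\psi^2+\frac{24}{25}$. The new value of $\eta+\xi^2$ is

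$$T(z)=z-\frac{\psi'}{\psi''}+\frac1{\psi'^2}=z+\frac{1-q^3}{\psi'^2},\qquad\text{with}\qquad T'(z)=-3zq-\frac2{q^3}. \tag{11}$$

On $[-\frac54,-\frac34]$ we have $-3zq^4\ge\frac94(\frac{24}{25})^2>2$. On $[-\frac34,-\frac23]$ we have $q\ge1$ and $-3z\ge2$. Hence $T$ is nondecreasing on $I$. By (11), $T(-\frac54)>-\frac54$ and $T(-\frac23)<-\frac23$, so $T(I)\subset\operatorname{int}I$. Also $T(0)=-\frac{218}{245}\in\operatorname{int}I$.

Since $\nabla\Psi^Td=-(2+q^3)/\psi'$, inequality (10) is equivalent to

$$\psi'(z)\,[\psi(T(z))-\psi(z)]<1-\tfrac12q^3. \tag{12}$$

There are three cases.

- If $z\in I$ and $q\ge1$, the left side is nonpositive. The right side is positive because $q\le q(-\frac23)<1.02$.
- If $z\in I$ and $q<1$, the left side is at most $6(1-q^3)\le6(1-q^4)\le\frac{294}{625}<\frac12$, and the right side exceeds $\frac12$.
- If $z=0$, the left side is at most $-\frac75\cdot\frac25\cdot\frac{218}{245}<-0.49$, and the right side is $-0.372$.

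(ii) Here $X=(-\frac57,-\frac75)$. Put $b=\psi'(-\frac{218}{245})$, so that $0.73<b<0.74$. Then $\nabla\Psi(X)=(2-\frac{10}7b,\,b)$ and $\nabla^2\Psi(0,0)=\operatorname{diag}(\frac{14}5,1)$. The step is $d=-(a,b)$ with $a=\frac57-\frac{25}{49}b\in(0.33,0.35)$. The new value of $\eta+\xi^2$ is

$$-\tfrac75-b+(\tfrac57+a)^2\in(-1.1,-0.9).$$

It lies in $\operatorname{int}I$ and is smaller than $T(0)$. Thus $\Psi$ decreases by more than $2a>0.66$, while $-\nabla\Psi(X)^Td=\frac{14}5a^2+b^2<0.9$. This proves (10). □

**Theorem 3.3.** *Let $F=f_n$ with even $n\ge4$ and $\tau=1$, or let $F=\|B\|$ with $\tau$ a sufficiently small absolute constant. Let $f=\sigma F$. Assume that either $\omega<2$ and $\sigma>0$ is arbitrary, or $\omega=2$ and $\sigma>0$ is sufficiently small in terms of $n$, $M$ and $\gamma$. The other parameters are arbitrary.*

*Then there is a nonempty open set $\Omega$, independent of $C_G$, such that for every $x_1\in\Omega$ the method takes only full steps, $\{W_k^{-1}\}$ is bounded, and $\{x_k\}_{k\ge3}$ is a clean orbit converging to the nonstationary point $\bar x$.*

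**Proof.** (i) The steps in Lemma 3.2, and the ratio of actual to predicted decrease, are invariant under affine changes of variables and positive scaling of the objective. The conditions defining a good step are strict, and $I$ is compact. By Lemmas 3.1 and 3.2 there is therefore a small $\delta\in(0,\frac13)$, depending only on $n$ and $\varphi$, with the following property.

Let $x$ satisfy $0<\theta<\delta$ and $\beta<\delta$, and let its height lie in $I\cup(-\delta,\delta)$. Then the Newton step from $x$ satisfies (4) with $\frac12$ in place of $m_L$, ends at a height in $I$, and reduces the angle by an amount between $h/4$ and $3h$. If the height of $x$ lies in $(-\delta,\delta)$, the same is true of the next step when it is computed with the Hessian at $x$.

For $n=2$ we have $\beta=\tau$, and we fix $\tau<\delta$. For $n\ge4$, $\theta<\delta$ implies $\beta<\delta$. Let

$$\Omega=\{x:\ 0<\theta<\theta_0,\ |z|<\delta\},$$

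where $\theta_0\le\delta$ is chosen below. For $x_1\in\Omega$, define $x_{k+1}=x_k-W_k^{-1}g_k$ with $W_k$ as in Lemma 2.1. By induction, (4) holds for all $k$, the heights lie in $I$ for $k\ge2$, and

$$\tfrac14h_k\le\theta_k-\theta_{k+1}\le3h_k<\theta_k. \tag{13}$$

Hence $\theta_k\downarrow0$ and $x_k\to\bar x$.

(ii) The linear part of $\Phi_\theta$ has singular values $h$ and $h^2/2$. At the heights that occur, $\nabla^2F_\theta(0,z)$ is bounded and uniformly positive definite. Thus there are constants $c,C>0$ such that

$$\lambda_{\min}(G_k)\ge c\sigma,\qquad \|G_k\|\le C\sigma h_k^{-2}. \tag{14}$$

In particular, $\{W_k^{-1}\}$ is bounded.

(iii) It remains to verify (6). Fix $j$. For $j\le i\le j+M$ we have $|\theta_i-\theta_j|\le3Mh_j$ and $\big||x_i|-1\big|\le h_j^2$. The coordinates of $x_i$ in the chart $\Phi_{\theta_j}$ are

$$X_i=\Big(\frac{|x_i|\sin(\theta_i-\theta_j)}{h_j},\ \frac{2(|x_i|\cos(\theta_i-\theta_j)-1)}{h_j^2}\Big),$$

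so they are bounded in terms of $M$. For $j\le k<j+M$ and $\varrho\in[0,1]$,

$$\big(g_j+\varrho G_j(x_k-x_j)\big)^Td_k=\tfrac12\sigma\varphi'(0)h_j^2\,\big[\nabla F_{\theta_j}(X_j)+\varrho\nabla^2F_{\theta_j}(X_j)(X_k-X_j)\big]^T(X_{k+1}-X_k).$$

This is $O(\sigma h_j^2)$. The case $j=k$ gives $g_k^Td_k=O(\sigma h_k^2)$. Since $\{h_k\}$ decreases, the left side of (6) is at most $C'\sigma h_j^2$, with $C'$ depending only on $n$, $\varphi$ and $M$.

By (13), $|d_j|\ge h_j/5$. So (6) holds if $C'\sigma h_j^2<\gamma(h_j/5)^\omega$. For $\omega<2$ we obtain this by taking $\theta_0$ small, and for $\omega=2$ by taking $\sigma<\gamma/(25C')$. Lemma 2.1 now applies. □

These runs satisfy all hypotheses of LV Theorem 3.8 and violate its conclusion. Moreover $w_k=O(h_k^2)\to0$. With any positive tolerance, the method therefore reports success at a point whose value exceeds $f(\bar x)>\min f$.

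## 4. Superlinear convergence to a nonstationary point

In this section the objective is continuously differentiable and $\omega$ is arbitrary. We perturb $\frac12|x|^2$ along a curve so that the Newton step sends each point of the curve to a multiple of the normal at that point, and this multiple lies on the curve again.

Let $n,m\ge4$ be even. Define

$$c(x)=v-1+u^n/n,\qquad p(u)=(u,\,1-u^n/n),\qquad \mathbf n(u)=(u^{n-1},1).$$

Thus $p$ parametrizes the curve $c=0$, and $\mathbf n=\nabla c$. Let $t(u)$ be the positive root of $t+t^nu^{n(n-1)}/n=1$. It is analytic and semialgebraic, with $t(u)=1+O(u^{n(n-1)})$, and

$$t(u)\,\mathbf n(u)=p(u^+),\qquad\text{where } u^+=t(u)u^{n-1}. \tag{15}$$

Put

$$D(u)=\frac{\mathbf n^Tp}{t}-|\mathbf n|^2=\frac{n-1}n\,u^n\big(1+O(u^2)\big),\qquad \delta(u)=u^mD(u),$$

$$E(x)=\tfrac12|x|^2+e(x),\qquad e(x)=u^m\Big(\sqrt{c(x)^2+\delta(u)^2}-\delta(u)\Big). \tag{16}$$

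**Lemma 4.1.** (i) *On a small disc about $\bar x$, the function $E$ is semialgebraic, strongly convex with modulus $\frac12$, and analytic except at $\bar x$. It has a Hölder continuous gradient with exponent $(m-1)/(m+n-1)$, and $\nabla E(\bar x)=\bar x$.*

(ii) *Let $n-1>\omega$ and $\sigma>0$. If $u_1>0$ is small and $u_{k+1}=u_k^+$, then $\{p(u_k)\}$ is a clean orbit of $\sigma E$. It converges to $\bar x$ with Q-order $n-1$.*

**Proof.** (i) The function $\rho=\sqrt{c^2+\delta^2}$ is the norm of an analytic map that vanishes, near $\bar x$, only at $\bar x$. Away from this point, $\nabla\rho=O(1)$ and $\nabla^2\rho=S+O(1)$, where $S\succeq0$ and $\|S\|=O(1/\rho)$. Consequently

$$e=O(u^m),\qquad \nabla e=O(|u|^{m-1}),\qquad \nabla^2e=u^mS+O(u^{m-2}). \tag{17}$$

So $e$ is $C^1$ with $\nabla e(\bar x)=0$. On a small punctured disc the eigenvalues of $\nabla^2E$ are at least $\frac12$, and strong convexity on the whole disc follows by continuity.

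Since $\rho\ge\delta$, (17) also gives $\|\nabla^2e\|=O(u^{-n})$ for $u\ne0$. Take two points at distance $s<1$ and put $a=s^{1/(m+n-1)}\ge s$. If one of them has $|u|\le2a$, both values of $\nabla e$ are $O(a^{m-1})$. Otherwise $|u|\ge a$ on the segment joining them, and the two values differ by $O(sa^{-n})=O(a^{m-1})$. This is the Hölder estimate.

(ii) From $e=u^mc^2/(\rho+\delta)$ we obtain, at $p=p(u)$ with small $u>0$,

$$\nabla E(p)=p,\qquad \nabla^2E(p)=\mathrm{Id}+\mathbf n\mathbf n^T/D. \tag{18}$$

Let $d=t\mathbf n-p$. By the definition of $D$ we have $\mathbf n^Td=-tD$, so $\nabla^2E(p)d=d-t\mathbf n=-p$. Thus $d$ is the Newton step. By (15) it leads to $p(u^+)$, which also gives the order of convergence.

Next, $d=(-u+O(u^3),\,O(u^4))$. Together with (17), this yields

$$\frac{\mathrm d}{\mathrm ds}E(p+sd)=u^2(s-1)+O(u^4)\qquad\text{uniformly for }0\le s\le2. \tag{19}$$

Since $m_L<\frac12$, (4) holds for small $u$.

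Finally, let $x_k=p(u_k)$ and $j<k$. Then $\mathbf n(u_j)^T(x_k-x_j)=O(u_j^n)=O(D(u_j))$, so $G_j(x_k-x_j)$ is bounded by (18). The left side of (6) is therefore $O(|d_k|)=O(u_j^{n-1})$. The right side is at least $\gamma(u_j/2)^\omega$. As $n-1>\omega$, (6) holds when $u_1$ is small. □

The next lemma directs all distant starting points to a given orbit.

**Lemma 4.2.** *Let $F$ be strongly convex and semialgebraic on an open disc about $\bar x$, with a clean orbit converging to $\bar x$. Suppose there is $\kappa>0$ such that $F$ is $C^2$ near each point $b=(0,v)$ of the disc with $v>1$, and $\nabla F(b)=\kappa b$, $\nabla^2F(b)=\kappa\,\mathrm{Id}$.*

*Then there is a strongly convex semialgebraic $f:\mathbb R^2\to\mathbb R$, independent of $C_G$, with the following properties.*

(i) *It equals $F$ near $\bar x$. Locally it is either a quadratic or a $C^2$ function of $(x,F(x))$.*

(ii) *From every starting point outside some disc the method takes only full steps, and $\{x_k\}_{k\ge3}$ is a fixed tail of the given orbit.*

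**Proof.** (i) Let $U$ be a closed disc with centre $\bar x$ and radius $5r$ in the domain of $F$. Choose $L>\kappa$ so large that, with $\mu=L/(L-\kappa)$,

$$Lr^2>1+\max_U|F|,\qquad \mu-1<r,\qquad \kappa\mu(\mu-1)<1.$$

For a point $b$ with $|b-\bar x|<r$, specified below, put $Q(x)=\frac L2(|x-b|^2-9r^2)$. Then $Q<F-1$ for $|x-\bar x|\le r$, and $Q>F+1$ near the boundary of $U$.

Let $\chi(s)=|s|$ for $|s|\ge1$, and $\chi(s)=(3+6s^2-s^4)/8$ otherwise. This is a convex $C^2$ function with $|\chi'|\le1$. Define

$$f=\tfrac12\big(F+Q+\chi(F-Q)\big)\ \text{ on }U,\qquad f=Q\ \text{ outside }U.$$

The expression on $U$ is convex and nondecreasing in $(F,Q)$, and commutes with adding the same quantity to both arguments. Hence $f$ is strongly convex, with the smaller of the moduli of $F$ and $Q$. It equals $F$ for $|x-\bar x|\le r$ and equals $Q$ near the boundary of $U$.

(ii) We check the hypotheses of Lemma 2.1. For $x_1\notin U$ we have $f_1^\#=Q$ and $x_2=b$. Condition (4) for $k=1$ reads

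$$F(b)+\tfrac92Lr^2\le(\tfrac12-m_L)L|x_1-b|^2,$$

which holds outside a disc. Also, $\alpha_1^k>1$ whenever $|x_k-\bar x|\le r$.

Let $p_0,p_1,\dots$ be a tail of the orbit. As we pass to later tails, its steps tend uniformly to zero and its gradients remain bounded. If $i_r=0$, take $b=p_0$. Then (5) holds for $j=1$ on a sufficiently late tail. The remaining conditions hold because the orbit is clean.

Now let $i_r\ge1$, so that $W_2=L\,\mathrm{Id}$. The map $x\mapsto x-\nabla F(x)/L$ sends $(0,\mu)$ to $\bar x$ and has an invertible derivative there. For a late tail we can thus choose $b$ near $(0,\mu)$ such that $x_3=p_0$. In the limit of late tails,

$$g_2^Td_2\to-\kappa\mu(\mu-1),\qquad f(x_3)-f(x_2)\to-\tfrac12\kappa(\mu+1)(\mu-1).$$

This gives (4) for $k=2$. Since $g_1^2=\nabla Q(b)=0$ and $\kappa\mu(\mu-1)<1$, it also gives (5) for $k=2$.

For $k\ge3$ and $j\le2$, the vectors $g_j^k$ are bounded and $\alpha_j^k\ge\min[1,\gamma|d_2|^\omega]$, where $|d_2|\to\mu-1>0$. So (5) holds on a sufficiently late tail. The other conditions again hold because the orbit is clean. □

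**Theorem 4.3.** *Let the parameters of the method be arbitrary, and let $0<\nu<1$ and $q>1$. There is a strongly convex semialgebraic function $f:\mathbb R^2\to\mathbb R$, with locally $\nu$-Hölder gradient and of class $C^2$ except at $\bar x$, with the following property. From every starting point outside some disc the method takes only full steps, these are Newton steps for $k\ge3$, $\{W_k^{-1}\}$ is bounded, and $x_k\to\bar x$ with Q-order at least $q$, although $\nabla f(\bar x)\ne0$.*

**Proof.** Choose an even $n\ge4$ with $n-1>\max[\omega,q]$, and an even $m\ge4$ with $(m-1)/(m+n-1)\ge\nu$. Near $(0,v)$ with $v>1$, the function $e$ is $u^m$ times an analytic function. By Lemma 4.1, we may therefore apply Lemma 4.2 to $F=\sigma E$ with $\kappa=\sigma$, for any $\sigma>0$. Strong convexity bounds $\{W_k^{-1}\}$. □

The exponent $\nu=1$ is impossible. A locally Lipschitz gradient makes the Hessians bounded on bounded sets, and the proof of LV Theorem 3.8 is then valid.

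The usual stricter acceptance tests would not reject this orbit. By (19), its steps eventually satisfy the strong Wolfe curvature condition with any positive constant. The ratio of the actual decrease to the decrease of the quadratic model tends to one.

## 5. Capped matrices

We now change the method by replacing $G_k$, whenever it is selected, with $\min[1,C_k/\|G_k\|]\,G_k$. We consider two rules:

$$\text{(a)}\quad C_k=C_G,\qquad\qquad\text{(b)}\quad C_k=C_G\max[1,1/|g_k|],$$

where $1/0=\infty$. Either version is called the *capped method*.

**Proposition 5.1.** *Suppose that the positive definite modification maps bounded sets to bounded sets, and in case* (b) *that $i_m\ge1$. Then LV Theorem 3.8 holds for the capped method. In case* (b), *LV Theorem 4.4 also holds for every $C_G>0$.*

**Proof.** Consider the proof of LV Theorem 3.8. The aggregate subgradients $\tilde g_p^k$ are bounded by LV Lemma 3.1. An upper bound on $W_k$ is then needed only in LV Lemma 3.6. There $x_k\to x^*$ and $W_k^{-1/2}\tilde g_p^k\to0$ along an index set $K$, and $\tilde g_p^k\to0$ is inferred. The argument is valid along any subsequence on which $W_k$ is bounded. This settles case (a).

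In case (b) it remains to consider $\|W_k\|\to\infty$ along $K$. Aggregate matrices are bounded. The method keeps its previous matrix only after more than $i_m\ge1$ consecutive nonserious steps, and that matrix came from an aggregate one. So, for large $k\in K$, $W_k$ comes from the capped $G_k$. This choice is made only directly after a serious step, and hence $g_k\in\partial f(x_k)$. Now $C_k\to\infty$ forces $g_k\to0$ along $K$, so $0\in\partial f(x^*)$.

Under the hypotheses of LV Theorem 4.4, $\{G_k\}$ is bounded and $g_k\to0$ by LV Lemma 4.2. Rule (b) is then eventually inactive, and their proof is unchanged. □

We call iteration $k$ a *Newton iteration* if $y_k=x_k$, $f$ is $C^2$ near $x_k$, $G_k=\nabla^2f(x_k)\succ0$, $W_k$ is the capped $G_k$, $\lambda_k^k=1$, and the step is serious. Serious steps have stepsize at least $t_0$, so a Newton iteration satisfies

$$f(x_k)-f(x_{k+1})\ge m_Lt_0\,g_k^TW_k^{-1}g_k. \tag{20}$$

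**Theorem 5.2.** *Let $f=\sigma f_n$ with even $n\ge4$ and $\tau=1$. Let $\omega$, $\sigma$ and $\Omega$ be as in Theorem 3.3, and let $x_1\in\Omega$. There is $c>0$, independent of $C_G$, such that the capped method satisfies*

$$f(x_k)>\min f+\sigma/5\qquad\text{for all }k\le c\,C_G^{\,\frac12-\frac1{2n-2}}. \tag{21}$$

*From the third onward, these iterations are Newton iterations. For another strongly convex semialgebraic function, the same holds from every starting point outside a disc, with a different positive constant in place of $\sigma/5$.*

**Proof.** Consider the run of Theorem 3.3, which does not depend on $C_G$. By (13), $\theta_{k+1}\ge\theta_k(1-3\theta_k^{n-2})$. So the increments of $\theta_k^{2-n}$ are bounded, and $\theta_k^{2-n}=O(k)$. By (14),

$$\|G_k\|=O(\theta_k^{2-2n})=O\big(k^{(2n-2)/(n-2)}\big).$$

For a suitable $c$, the cap is therefore inactive in the range of (21), and the capped method reproduces this run. Along it, $f(x_k)>f(\bar x)=\min f+\sigma/5$.

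For the last assertion, apply Lemma 4.2 to $\sigma f_n$ with $\kappa=12\sigma/5$. A tail of the orbit obeys the same bound on $\|G_k\|$, and $\bar x$ remains nonstationary. □

The proof applies to any safeguard that is inactive while all Hessians have norm at most $C_G$.

To show that the exponent $\frac12$ is sharp for Newton iterations, we use the Newton decrement

$$\Lambda(x)=\big(\nabla f(x)^T\nabla^2f(x)^{-1}\nabla f(x)\big)^{1/2}.$$

The next proof adapts the argument of Kurdyka (1998) for the Łojasiewicz gradient inequality. It uses three standard facts (Bochnak et al., 1998; van den Dries, 1998):

- A semialgebraic subset of $\mathbb R$ is a finite union of points and intervals.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- For small $t>0$, a bounded semialgebraic function of $t$ is a convergent power series in $t^{1/l}$ for some integer $l\ge1$.

**Lemma 5.3.** *Let $f:\mathbb R^N\to\mathbb R$ be locally Lipschitz and semialgebraic, and let $X$ be a closed ball. Let $\mathcal D$ be the set of $x\in X$ such that $f$ is $C^2$ near $x$ and $\nabla^2f(x)\succ0$. There are a finite set $Z\subset\mathbb R$ and constants $c>0$, $a\in(\frac12,1)$ such that*

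$$\Lambda(x)\ge c\,\operatorname{dist}(f(x),Z)^a\qquad\text{for all }x\in\mathcal D. \tag{22}$$

**Proof.** We first show that each $z\in\mathbb R$ admits $\delta\in(0,1)$, $c>0$ and $a\in(\frac12,1)$ such that $\Lambda(x)\ge c|f(x)-z|^a$ whenever $x\in\mathcal D$ and $|f(x)-z|<\delta$. We treat the values above $z$; those below are handled in the same way.

The set $f(\mathcal D)$ is semialgebraic. For small $\delta$ it either misses $(z,z+\delta)$, in which case there is nothing to prove, or contains this interval. In the second case put

$$\ell(t)=\inf\{\Lambda(x):x\in\mathcal D,\ f(x)=z+t\}.$$

Select semialgebraically $x(t)\in\mathcal D$ with $f(x(t))=z+t$ and $\Lambda(x(t))\le\ell(t)+t$. Both $x(t)$ and $g(t)=\nabla f(x(t))$ are bounded and semialgebraic. Hence, for small $t$, they are differentiable with $|\dot x|,|\dot g|\le Ct^{-a}$ for some $a\in(\frac12,1)$. Since $\dot g=\nabla^2f(x)\dot x$, the Cauchy–Schwarz inequality gives

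$$1=g^T\dot x\le\Lambda(x)\big(\dot x^T\nabla^2f(x)\dot x\big)^{1/2}=\Lambda(x)(\dot x^T\dot g)^{1/2}\le C\Lambda(x)t^{-a}.$$

Thus $\ell(t)\ge t^a/C-t\ge t^a/(2C)$ for small $t$, as required.

Now cover the compact set $f(X)$ by finitely many of the intervals $(z-\delta,z+\delta)$. Let $Z$ consist of their centres, and take the largest $a$ and the smallest $c$. □

**Theorem 5.4.** *Let $f:\mathbb R^N\to\mathbb R$ be convex and semialgebraic with bounded level sets. Fix $x_1$, $\epsilon>0$ and all parameters except $C_G$. There is $b<\frac12$, depending only on $f$ and $x_1$, such that the capped method makes $O(C_G^b)$ Newton iterations with $f(x_k)\ge\min f+\epsilon$, as $C_G\to\infty$.*

**Proof.** Apply Lemma 5.3 to a ball $X$ containing $\{x:f(x)\le f(x_1)\}$, and put $b=1-1/(2a)\in(0,\frac12)$. At the iterations being counted, convexity gives $|g_k|\ge\epsilon/\operatorname{diam}X$. Hence $\|W_k\|=O(C_G)$ under either rule. Also $W_k\preceq G_k$. By (20) and (22), there is $c'>0$, independent of $C_G$, such that

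$$f(x_k)-f(x_{k+1})\ge c'\max\big[\operatorname{dist}(f(x_k),Z)^{2a},\ 1/C_G\big].$$

Put $R=C_G^{-1/(2a)}$, and recall that $\{f(x_k)\}$ is nonincreasing. The counted values within distance $R$ of $Z$ are at least $c'/C_G$ apart. Their number is $O(1+RC_G)=O(C_G^b)$.

For $i\ge0$, the counted values whose distance from $Z$ lies in $(2^iR,2^{i+1}R]$ are at least $c'(2^iR)^{2a}$ apart. Their number is $O(1+(2^iR)^{1-2a})$. Only $O(\log C_G)$ indices $i$ occur. Since $a>\frac12$, the total is $O(\log C_G+R^{1-2a})=O(C_G^b)$. □

By Theorems 5.2 and 5.4, for $\omega\le2$ the supremum of the growth exponents of the number of Newton iterations, over convex semialgebraic functions with bounded level sets, is exactly $\frac12$. No fixed function and starting point attain it. Theorem 5.4 does not count null steps or other non-Newton steps, so for the total number of iterations we have proved only the lower bound. Under rule (b), the superlinear convergence theorem no longer requires a large $C_G$, so both theorems of LV can be kept with a moderate cap.
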